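# One Spare Sample Identifies Discrete Latent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering the discrete features behind a set of observations is a basic task in representation learning and source separation. When the observations are unknown linear mixtures of $K$ binary features, $K$ samples never determine the features. We show that $K+1$ samples do, with high probability. This holds for every constant bias, for larger alphabets, and for arbitrarily dependent features after a small random perturbation. It settles the uniqueness threshold for matrix factorization with binary components, a question raised by Slawski, Hein and Lutsik. For rare independent features, we find the exact sample at which the model becomes identifiable. For biased independent features, we also give an efficient algorithm that uses $\tilde O(K^{3/2})$ samples, whereas methods based on Schur independence need $\Omega(K^2)$.

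## 1 Introduction

Describing data by features that are either present or absent is useful in many areas, e.g., latent feature modeling (Griffiths and Ghahramani, 2011), blind separation of digital signals (Talwar et al., 1996) and the unmixing of DNA methylation profiles (Slawski et al., 2013). In each case, an observed matrix factors as $X=ZA$, where $Z\in\{0,1\}^{N\times K}$ records $K$ features on $N$ samples and $A$ is an unknown real matrix. Real factorizations are never unique, since any invertible matrix can be inserted between the factors. Binary factorizations can be unique, because mixing binary columns usually creates more than two values. The question is how many samples it takes to rule out every mixture.

Earlier answers either require special samples, such as one in which a feature appears alone, or use Schur independence, which forces $N=\Omega(K^2)$ (Kueng and Tropp, 2019, 2021). For features that are independent fair coin flips, Slawski et al. (2013) deduced from Odlyzko (1988) and Kahn et al. (1995) that $N\ge K+C$ suffices for some constant $C$. They conjectured that $C=1$, and asked what happens for biased features.

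We prove that the threshold is exactly $N=K+1$, for a much larger class of distributions. The reason is arithmetic. One additional sample forces every admissible mixture to have rational coefficients of subexponential size, and such mixtures can be excluded using the first $K$ samples. We make three contributions:

- We show that $K+1$ samples identify $K$ discrete features, without assuming that the features are unbiased or identically distributed.
- For independent features of any frequency $p=p(K)\le 1/2$, we show that the only further obstruction is a pair of features that have never appeared together.
- For fixed $p\neq 1/2$, we give an algorithm, SKEW, that recovers the factorization exactly from $K^{3/2}\log^6K$ samples.

## 2 Preliminaries

We fix a finite alphabet $\mathcal V\subset\mathbb Z$ that contains $0$ and $1$. The latent matrix $Z\in\mathcal V^{N\times K}$, $K\ge2$, has rows $z_1,\dots,z_N$ and columns $Z_1,\dots,Z_K$. We observe $X=ZA$ with $A\in\mathbb R^{K\times d}$.

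We assume that the rows of $A$ are linearly independent over $\mathbb Q$. This holds whenever $A$ has rank $K$. It also holds for almost every $A$ in every dimension $d\ge1$, so there may be far more features than observed coordinates.

We call $Z$ **$\delta$-diverse** if its entries are independent and each takes every value in $\mathcal V$ with probability at least $\delta$. The entries may all have different distributions. Our bounds are uniform over these distributions, so by conditioning they also cover two dependent settings:

- The features are independent and $\delta$-diverse given arbitrary hidden causes.
- Any process, possibly adversarial, produces a matrix, and each entry is then resampled uniformly with probability $\delta|\mathcal V|$.

An event holds *with high probability* (w.h.p.) if its probability tends to one as $K\to\infty$.

## 3 Identifying Latent Features

We begin with the notion of identifiability, then explain the role of the spare sample, and finally state the results. All proofs are in Appendix A.

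### 3.1 Identifiability Class and Definitions

**Definition 3.1.** The factorization $X=ZA$ is *identifiable* if every factorization $X=Z'A'$ with $Z'\in\mathcal V^{N\times K'}$ and $K'\le K$ arises from it by permuting the features and, if $\mathcal V=-\mathcal V$, flipping their signs.

The competing matrix $A'$ is unrestricted. Identifiability follows from a property of $Z$ alone.

**Definition 3.2.** A *solution* is a vector $w\in\mathbb R^K$ with $Zw\in\mathcal V^N$. The *trivial* solutions are $0$, the unit vectors $e_j$, and their negatives if $\mathcal V=-\mathcal V$. We call $Z$ *rigid* if all solutions are trivial.

A rigid matrix has rank $K$, and it stays rigid when rows are added.

**Lemma 3.3.** *If $Z$ is rigid, the factorization is identifiable. If $N\le K$, it is not identifiable.*

### 3.2 Intuition: Denominators

Take binary features with frequency $p$, and suppose that the first $K$ rows form an invertible matrix $B$. Each $y\in\{0,1\}^K$ gives a candidate $w=B^{-1}y$, and one further row must eliminate all nontrivial candidates. A union bound over the candidates cannot show this when $p<1/2$. The new row is zero with probability $(1-p)^K$, so the expected number of survivors is at least $(2-2p)^K$.

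Instead, consider the lattice generated by the rows. The rows $(1,1,0)$, $(1,0,1)$, $(0,1,1)$ generate a sublattice of index two in $\mathbb Z^3$, and they admit the solution $(\frac12,\frac12,\frac12)$. After adding any row of odd weight, the rows generate $\mathbb Z^3$, and all fractional solutions disappear together.

The same happens in high dimensions. The index for $K$ rows can be superexponential in $K$, but with $K+1$ rows all solutions share a denominator of size $e^{o(K)}$. A solution with many nonzero entries and such a small denominator is so unlikely that we can afford a union bound over $y$.

### 3.3 Identifiability Results

**Theorem 3.4.** *Fix $\mathcal V$ and $\delta>0$. If $Z$ is $\delta$-diverse and $N\ge K+1$, then w.h.p. $Z$ is rigid. In that case, $X=ZA$ is identifiable for every $A$ with rationally independent rows.*

By Lemma 3.3, the number of samples cannot be reduced. The result transfers to sign matrices.

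**Corollary 3.5.** *Let $S\in\{\pm1\}^{N\times K}$ have independent entries, each taking both signs with probability at least $\delta$. If $N\ge K+1$, then w.h.p. the only sign vectors in the column space of $S$ are its columns and their negatives.*

Rare features create a second obstruction: if two features never appear together, the sum of their columns is binary. There is no third obstruction.

**Theorem 3.6.** *Let $\mathcal V=\{0,1\}$, and draw rows one at a time with independent Bernoulli$(p)$ entries, for any $p=p(K)\in(0,1/2]$. Let $\tau$ be the first time at which every two features have appeared together. Then w.h.p. the following holds simultaneously for all $N$:*
$$\text{the factorization of the first } N \text{ samples is identifiable}\iff N\ge\max\{K+1,\tau\}.$$
*Moreover, w.h.p. this threshold equals $(1+o(1))\max\{K,\;2p^{-2}\log K\}$.*

## 4 SKEW

Theorem 3.4 reduces recovery to finding the binary vectors in the column space of $X$. We now do this efficiently for biased features.

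### 4.1 Overview

Let $A$ have rank $K$. After discarding redundant columns of $X$, we may take $A$ to be invertible. SKEW estimates third moments on two independent batches and multiplies them, which cancels much of their sampling noise.

Set $n=\lceil K^{3/2}\log^4K\rceil$, and let $\eta=\eta(p)\in(0,1)$ be a small constant. SKEW runs $\lceil2\log_2K\rceil$ rounds, each of which uses $9n$ fresh rows of $X$ in its first step.

1. **Center and whiten.** Replace triples of rows $x,x',x''$ by $2x-x'-x''$, and split the results into batches $0,1,2$ of size $n$. Let $W$ be the inverse square root of the second moment matrix of batch $0$. Apply $W$ to batches $1$ and $2$.
2. **Multiply moments.** With $y$ ranging over batch $1$ and $y'$ over batch $2$, form
$$\mathcal M=\frac1{n^2}\sum_{y,y'}\langle y,y'\rangle\; yy^\top\otimes y'y'^\top .$$
Reshape an orthonormal basis of its top $K$-dimensional eigenspace into $K\times K$ matrices $F_1,\dots,F_K$.
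3. **Propose directions.** Let $P$ and $P'$ project onto the eigenspaces with eigenvalue at most $4$ of $\sum_iF_iF_i^\top$ and $\sum_iF_i^\top F_i$, respectively. For each of $\lceil K^{9/\eta^2}\rceil$ standard Gaussian vectors $\gamma$, compute the top left singular vector $v$ of $\sum_i\gamma_iPF_iP'$.
4. **Decode.** Score all $N$ rows of $X$ by $\pm v^\top Wx$. For both signs and every threshold, form the resulting binary vector and find the $\ell_1$-closest point in the column space of $X$. Keep this point if it is binary and nonzero.

### 4.2 Recovery Guarantee

**Theorem 4.1.** *Fix $p\in(0,1)\setminus\{1/2\}$. Let $Z$ have independent Bernoulli$(p)$ entries, let $A$ have rank $K$, and let $N\ge K^{3/2}\log^6K$. Then w.h.p. the vectors kept by SKEW are exactly the columns of $Z$. The algorithm uses polynomially many arithmetic operations, eigendecompositions and linear programs.*

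The matrix $A$ is then obtained from a linear system.

## 5 Related Work

**Factorization with Binary Components.** Finite alphabets have long been used to resolve linear mixtures (Talwar et al., 1996; Behr and Munk, 2017). Slawski et al. (2013) relate uniqueness to the hypercube vertices in the affine hull of the components, and give an algorithm that is exponential in $K$. Kueng and Tropp (2019, 2021) obtain uniqueness and efficient recovery under Schur independence, which Luh (2026) establishes for random signs at the dimension threshold. That condition needs $N>\binom K2$, whereas our results apply well below this size. Passing from a generic low-dimensional $A$ to the column space of $Z$ is familiar from the hidden subset sum problem (Nguyen and Stern, 1999).

**Spans of Random Discrete Vectors.** Odlyzko (1988) proved the uniform case of Corollary 3.5 for $K\le N-10N/\log N$, and Kahn et al. (1995) extended it to $K\le N-C$. A preprint of Irmatov (2024), which we do not use, states it for $K\le N-1$. These results concern uniform signs, for which they also give a sharp, exponentially small failure probability. We obtain the exact threshold for general distributions, but not that error term.

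Our proof uses the Fourier comparison of Halász (1977) and the row-swapping argument of Kahn et al. (1995), in the form of Tao and Vu (2006). Nguyen and Wood (2022) determine the cokernel of a random integer matrix with identically distributed entries. We borrow their idea of tracking prime divisors of minors, and prove a weaker bound that allows different distributions.

**Moment Methods.** SKEW combines known tools: products of third moments (Ge and Ma, 2015), Gaussian rounding with spectral truncation (Ma et al., 2016; Schramm and Steurer, 2017), and $\ell_1$ decoding (Candès and Tao, 2005). Our contribution there is exact recovery from a subquadratic number of samples.

## 6 Conclusion

One more sample than features is enough to identify a linear mixture of discrete features. For rare independent features, it is also necessary and sufficient that every pair has appeared together.

Our results assume noiseless observations. They also leave a computational gap: SKEW needs about $K^{3/2}$ samples, and it does not apply to unbiased features, whose third moments vanish. Closing this gap, and quantifying the noise that can be tolerated near $N=K+1$, are natural next steps.

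# Appendix

## A Proofs

### A.1 Glossary and Standard Facts

| Symbol | Description |
|---|---|
| $B$ | The first $K$ rows of $Z$ |
| $\Lambda_j$ | The subgroup of $\mathbb Z^K$ generated by $z_1,\dots,z_j$ |
| $L$ | The largest absolute value in $\mathcal V$ |
| weight of $w$ | The number of nonzero entries of $w$ |
| height of $w$ | For rational $w\ne0$, the least $H$ such that $w$ is a multiple of an integer vector in $[-H,H]^K$ |

Throughout, $K$ is sufficiently large. We use three standard facts.

**(F1)** (Odlyzko, 1988.) Let a random vector over a field have independent coordinates, none of which takes any value with probability above $1-\delta$. It lies in a given subspace of codimension $r$ with probability at most $(1-\delta)^r$. Indeed, on the subspace, some $r$ coordinates are determined by the others.

**(F2)** If an integer variable $\zeta$ takes each of $0$ and $1$ with probability at least $\delta$, then
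$$|\mathbb Ee^{2\pi i\theta\zeta}|\le1-2\delta+2\delta|\cos\pi\theta|\le e^{-\delta\sin^2\pi\theta}.$$

**(F3)** (Kolmogorov–Rogozin.) Suppose that $s$ summands of a sum of independent variables each lie in any interval of length $\lambda$ with probability at most $1-\delta$. Then the sum lies in any such interval with probability $O((\delta s)^{-1/2})$.

Since $0\ne1$ in every field, (F1) applies to the rows and columns of $Z$ over $\mathbb Q$ and modulo every prime.

### A.2 Proof Steps

The proof of Theorem 3.4 has four steps:

1. We exclude nontrivial solutions of small weight (A.2.1).
2. We bound the norm of all solutions (A.2.2).
3. We use the spare sample to bound their denominators (A.2.3).
4. We exclude solutions of large weight and small height (A.2.4).

Section A.2.5 combines them.

#### A.2.1 Solutions of small weight

**Lemma A.1.** *Let the rows be independent and $N>K$. Suppose that $\Pr(z_i\cdot w\in\mathcal V)\le1-c_0$ for every $i$ and every $w$ of weight at least $s_0\ge1$. Then w.h.p. no solution has weight in $[s_0,c_1N]$, where $c_1>0$ depends only on $c_0>0$ and $|\mathcal V|$.*

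*Proof.* Fix a set $S$ of $s\in[s_0,c_1N]$ columns, a set $I$ of $s$ rows, and $y\in\mathcal V^I$. Reveal the rows in $I$. If the system $z_i\cdot w'=y_i$, $i\in I$, can be solved with support exactly $S$, select one such $w'$. By independence of the other rows, $w'$ is a solution with probability at most $(1-c_0)^{N-s}$.

Now let $w$ be a solution with support $S$. Choose $I$ to contain a row basis of the submatrix with columns $S$, and put $y=(Zw)_I$. The selected $w'$ satisfies $Zw'=Zw$, so it is a solution. Hence the probability in question is at most
$$\sum_{s\le c_1N}\binom Ns^2|\mathcal V|^s(1-c_0)^{N-s},$$
which is exponentially small in $N$ if $c_1$ is small enough. ∎

#### A.2.2 Solutions have small norm

In this step and the next, $Z$ is $\delta$-diverse with fixed $\delta$. We put $s=\lceil K^{1/5}\rceil$ and $k=\lceil\log^2K\rceil$. Let $\mathcal G$ be the event that, within the first $\lfloor K/2\rfloor$ rows, every $s$ columns are linearly independent over $\mathbb Q$ and modulo every prime.

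**Lemma A.2.** *The event $\mathcal G$ holds w.h.p.*

*Proof.* Fix $s$ columns and two disjoint blocks of $m=\lfloor K/4\rfloor$ of these rows. By (F1), a block has rank below $s$ over a given field with probability at most $s(1-\delta)^{m-s}$.

If the first block has rank $s$ over $\mathbb Q$, fix a nonzero $s\times s$ minor. Its absolute value is at most $(Ls)^s$, so it has at most $K$ prime divisors. The first block has full rank modulo all other primes. For these at most $K$ primes, we use the independent second block. The total failure probability is at most $K^s(K+1)s(1-\delta)^{m-s}=o(1)$. ∎

**Lemma A.3.** *W.h.p., $B$ is invertible and $\|B^{-1}\|\le\exp(K^{1/4})$.*

*Proof.* Let $\sigma_j=\min_{\|c\|=1}\|\sum_{i\le j}c_iz_i\|$.

*The first $K-k$ rows.* Let $U\subset\mathbb R^K$ have codimension $r$. There is an $r\times K$ matrix with row space $U^\perp$ that contains an identity submatrix and has entries in $[-1,1]$. To obtain it, multiply any basis by the inverse of its $r\times r$ submatrix of largest absolute determinant, and use Cramer's rule.

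If $\operatorname{dist}(z_i,U)<1/(2\sqrt K)$, then $z_i$ has inner product in $(-\frac12,\frac12)$ with each row of this matrix. Given the other coordinates, this leaves at most one integer value for each of the $r$ identity coordinates. The event therefore has probability at most $(1-\delta)^r$.

Thus, except with probability $K(1-\delta)^k$, each of the first $K-k$ rows has distance at least $1/(2\sqrt K)$ from the span of the others. This gives $\sigma_{K-k}\ge1/(2K)$.

*The last $k$ rows.* Let $K-k\le j<K$, and condition on $z_1,\dots,z_j$ such that $\mathcal G$ holds. Choose a unit vector $\nu$ orthogonal to these rows, and let $S$ index its $s$ largest coordinates in absolute value.

By $\mathcal G$, some $s$ of the rows form an invertible integer matrix on the columns $S$. Its inverse has norm at most $(Ls)^{s-1}$. Orthogonality to these rows gives $\|\nu_S\|\le(Ls)^s\sqrt K\|\nu_{S^c}\|$, and hence
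$$1\le2(Ls)^sK\|\nu_{S^c}\|_\infty .$$
So $|\nu_i|\ge K^{-s}$ for all $i\in S$. By (F3), we have $|\nu\cdot z_{j+1}|\ge K^{-s}/4$, except with probability $O(s^{-1/2})$.

In that case, every $y=\sum_{i\le j+1}c_iz_i$ satisfies
$$|c_{j+1}|\le4K^s\|y\|,\qquad \sigma_j\|(c_1,\dots,c_j)\|\le\|y\|+L\sqrt K|c_{j+1}|.$$
It follows that $\sigma_{j+1}^{-1}\le K^{s+1}\max\{1,\sigma_j^{-1}\}$. The $k$ steps fail with total probability $O(ks^{-1/2})=o(1)$. Otherwise, $\sigma_K^{-1}\le2K^{1+k(s+1)}\le\exp(K^{1/4})$. ∎

#### A.2.3 The spare sample makes denominators small

**Lemma A.4.** *W.h.p., there is a positive integer $g\le\exp(K^{0.95})$ with $g\mathbb Z^K\subseteq\Lambda_{K+1}$.*

*Proof.* Put $G_j=\mathbb Z^K/\Lambda_j$. Let $g_j$ be the least positive integer such that $g_jG_j$ can be generated by $K+1-j$ elements, or infinity if there is none. Then $g_1=1$, and we need to bound $g_{K+1}$.

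**A recursion.** Let $j\le K$, and suppose that $z_1,\dots,z_j$ are linearly independent. The Smith normal form gives a basis $f_1,\dots,f_K$ of $\mathbb Z^K$ and positive integers $d_1\mid\dots\mid d_j$ such that $\Lambda_j$ is generated by $d_1f_1,\dots,d_jf_j$. Since $d_j$ divides a nonzero minor, $d_j\le(LK)^K$.

The group $gG_j$ needs exactly $K-j+\#\{i:d_i\nmid g\}$ generators. Hence $g_j=d_{j-1}$, with the convention $d_0=1$.

Let $\varphi_1,\dots,\varphi_K\in\mathbb Z^K$ be the dual basis, chosen before $z_{j+1}$ is revealed. Define
$$a_j=\gcd(d_j,\ \varphi_j\cdot z_{j+1},\ \dots,\ \varphi_K\cdot z_{j+1}).$$
In $G_{j+1}$ we have $g_jf_i=0$ for $i<j$. So $g_jG_{j+1}$ is generated by the $K-j+1$ elements $g_jf_j,\dots,g_jf_K$. These satisfy two relations, with coefficient vectors
$$(d_j,0,\dots,0)\quad\text{and}\quad(\varphi_j\cdot z_{j+1},\dots,\varphi_K\cdot z_{j+1}).$$
The first invariant factor of this relation matrix is $a_j$. Therefore $g_jG_{j+1}$ is a quotient of the product of $\mathbb Z/a_j$ with $K-j$ cyclic groups. Multiplication by $a_j$ kills the first factor, so
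$$g_{j+1}\le a_jg_j.\tag{1}$$

**Early rows.** Let $j\le K-k$. The vectors $\varphi_j,\dots,\varphi_K$ are independent modulo every prime, and $d_j$ has at most $K^2$ prime divisors. By (F1), conditionally on the first $j$ rows,
$$\Pr(a_j>1)\le K^2(1-\delta)^k.$$
The sum of these bounds over $j$ is $o(1)$.

**Late rows.** Let $j>K-k$, and condition on the first $j$ rows such that $\mathcal G$ holds. Let $Q=q^r$ be a prime power dividing $d_j$. Modulo $q$, the vector $\varphi_j$ is nonzero and orthogonal to $\Lambda_j$. By $\mathcal G$, at least $s$ of its entries are therefore units modulo $Q$.

Fourier inversion, (F2), and Hölder's inequality over these $s$ entries give
$$\Pr(Q\mid\varphi_j\cdot z_{j+1})\le\frac1Q\sum_{b=0}^{Q-1}e^{-\delta s\sin^2(\pi b/Q)}\le\frac1Q+O(s^{-1/2}).$$
We have $\log a_j=\sum_{q^r\mid a_j}\log q$. The prime powers up to $\sqrt s$ contribute at most $\sqrt s\log s$. Each larger one divides $a_j$ with probability $O(s^{-1/2})$. Hence
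$$\mathbb E\log a_j\le\sqrt s\log s+O(s^{-1/2})\log d_j=O(K^{0.9}\log K).$$

**Conclusion.** Set $a_j=1$ whenever the conditions assumed for step $j$ fail. By Lemmas A.2 and A.3, w.h.p. this never happens. Markov's inequality over the $k$ late rows shows that $\sum_j\log a_j\le K^{0.95}$ w.h.p. The claim follows from (1). ∎

#### A.2.4 Solutions of large weight and small height

In this step, $\delta$ may depend on $K$. Put $\ell=64|\mathcal V|^2$ and $\mu=\delta/(4\ell^2)$. Let $Y\in\{0,\pm1\}^K$ have independent entries that equal $1$ and $-1$ with probability $\mu/2$ each. Define
$$\rho(w)=\max_i\sup_a\Pr(z_i\cdot w=a),\qquad\rho_Y(w)=\Pr(Y\cdot w=0).$$

**Lemma A.5.** *If $w$ is rational of weight at least $s$, and $\delta s\ge6\ell^2\log\ell$, then $\rho(w)\le(2/\ell)\rho_Y(w)$.*

*Proof.* Scale $w$ to an integer vector, and put $f(\theta)=\sum_i\sin^2(\pi w_i\theta)$ on $\mathbb R/\mathbb Z$. By Fourier inversion and (F2),
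$$\rho(w)\le\int e^{-\delta f},\qquad\rho_Y(w)=\int\prod_i\big(1-2\mu\sin^2(\pi w_i\theta)\big)\,d\theta\ge\int e^{-\delta f/\ell^2}=:J.$$

Let $S_t=\{f\le t\}$ and $t_0=s/(3\ell^2)$. Since $\sqrt f$ is subadditive, the $\ell$-fold sumset of $S_t$ lies in $S_{\ell^2t}$. For $t\le t_0$, the latter set has measure below one, because $\int f\ge s/2$.

Raikov's inequality states that $|U+V|\ge\min\{1,|U|+|V|\}$ for nonempty compact subsets of the circle. It gives $|S_t|\le|S_{\ell^2t}|/\ell$ for $t\le t_0$. Consequently,
$$\int_{f\le t_0}e^{-\delta f}=\int_0^\infty\delta e^{-\delta t}|S_{\min\{t,t_0\}}|\,dt\le\frac1\ell\int_0^\infty\delta e^{-\delta t}|S_{\ell^2t}|\,dt=\frac J\ell .$$
Where $f>t_0$, we have $e^{-\delta f}\le e^{-\delta t_0/2}e^{-\delta f/\ell^2}\le e^{-\delta f/\ell^2}/\ell$. Adding the two parts proves the claim. ∎

**Lemma A.6.** *Suppose that $\delta s\to\infty$ and $\log(KH)=o(\delta K)$. The probability that $B$ is invertible and $Bw\in\mathcal V^K$ for some $w$ of weight at least $s$ and height at most $H$ is $o(1)$.*

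*Proof.* Fix $y\in\mathcal V^K$. For each of the countably many such $w$, let $E_w$ be the event that $B$ is invertible and $Bw=y$.

Draw $m=\lfloor K/2\rfloor$ independent copies $Y_1,\dots,Y_m$ of $Y$, independently of $B$. Let $F_w$ be the event that they are linearly independent and orthogonal to $w$.

The variable $Y\cdot w$ takes at most $3KH$ values. Its most likely value is zero, since its characteristic function is nonnegative. Thus $\rho_Y(w)\ge1/(3KH)\ge2(1-\mu)^{K/2}$. Revealing the $Y_i$ in turn and using (F1), we obtain
$$\Pr(F_w)\ge\big(\rho_Y(w)-(1-\mu)^{K/2}\big)^m\ge(\rho_Y(w)/2)^m.$$

For a set $I$ of $K-m$ rows of $B$, let $D_{w,I}$ be the event that

- $Y_1,\dots,Y_m$ and the rows in $I$ form a basis of $\mathbb R^K$, and
- $Y_i\cdot w=0$ for $i\le m$, and $z_i\cdot w=y_i$ for $i\in I$.

For fixed $I$, these events are disjoint in $w$. On $E_w\cap F_w$, some $D_{w,I}$ occurs, and the $m$ rows outside $I$ also satisfy their equations. By independence,
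$$\Pr(E_w)\Pr(F_w)\le\rho(w)^m\sum_I\Pr(D_{w,I}).$$
Lemma A.5 now gives $\sum_w\Pr(E_w)\le2^K(4/\ell)^m$. Summing over $y$ yields $(2|\mathcal V|)^K(4|\mathcal V|)^{-2m}=O(2^{-K})$. ∎

#### A.2.5 Combining the steps

*Proof of Lemma 3.3.* Let $Z$ be rigid and $ZA=Z'A'$. If a rational vector $\lambda$ satisfies $\lambda^\top Z'=0$, then $\lambda^\top ZA=0$, and rational independence gives $\lambda^\top Z=0$. Hence the column space of $Z'$ contains that of $Z$. As $Z$ has rank $K$, we get $K'=K$, and the two spaces agree. Rigidity shows that $Z'$ equals $Z$ up to the allowed symmetries, and $A'$ is then determined.

If $N<K$, the factorization $X=I_NX$ has fewer features. If $N=K$, both $I$ and $I+e_1e_2^\top$ can serve as $Z'$. They have different numbers of nonzero entries, so they cannot both be equivalent to $Z$. ∎

*Proof of Theorem 3.4.* It suffices to take $N=K+1$.

W.h.p., every column contains every symbol. A solution $ce_j\ne0$ then satisfies $c\mathcal V=\mathcal V$, so it is trivial.

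If $w$ has two nonzero entries $w_a,w_b$, then $w_a\mathcal V+w_b\mathcal V$ has at least $2|\mathcal V|-1>|\mathcal V|$ elements. Conditioning on the other coordinates gives $\Pr(z_i\cdot w\in\mathcal V)\le1-\delta^2$. So Lemma A.1 excludes weights in $[2,c_1N]$.

Every solution $w$ has an integer inner product with all of $\Lambda_{K+1}$. By Lemma A.4, $gw\in\mathbb Z^K$. By Lemma A.3, $\|w\|\le L\sqrt K\exp(K^{1/4})$. Every nonzero solution thus has height at most $\exp(K^{0.96})$, and Lemma A.6 excludes weights above $c_1N$. ∎

*Proof of Corollary 3.5.* Condition on the first row and column of $S$, and flip signs of rows and columns to make both all ones. This preserves the claim. The remaining block of $(\mathbf 1\mathbf 1^\top-S)/2$ is a $\delta$-diverse binary matrix of size $(N-1)\times(K-1)$, so it is rigid w.h.p.

Let $y$ be a sign vector in the column space, negated if necessary so that $y_1=1$. Then $(\mathbf 1-y)/2$ is a combination of $\mathbf 1$ and the vectors $(\mathbf 1-S_j)/2$, $j\ge2$. The first coordinate shows that the coefficient of $\mathbf 1$ is zero. By rigidity, $y$ is a column of $S$. ∎

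### A.3 Extension to Rare Features

For Theorem 3.6, two published results replace Lemmas A.3 and A.4. We state the special cases we need, for independent Bernoulli$(p)$ entries with $K^{-1/2}\le p=o(1)$.

- **Nguyen and Wood (2022).** For each finite abelian group $G$,
$$\Pr(\mathbb Z^K/\Lambda_{K+1}\cong G)\to\frac1{|G|\,|\operatorname{Aut}G|}\prod_{i\ge2}\zeta(i)^{-1}.$$
These limits sum to one. In particular, $\Lambda_{K+1}$ has index at most $K$ w.h.p.
- **Litvak and Tikhomirov (2022).** For $t>0$, the least singular value of $B$ is at most $t\exp(-3\log^2(2K))$ with probability at most $t+(2+o(1))K(1-p)^K$.

Taking $t=1/K$, these imply that w.h.p. $B$ is invertible and every nonzero solution has height at most $\exp(\log^3K)$.

*Proof of Theorem 3.6.*

**Necessity.** Lemma 3.3 covers $N\le K$. If $N<\tau$, two columns $Z_i,Z_j$ have disjoint supports. If $Z_j=0$, we can drop it. Otherwise, replacing $Z_i$ by $Z_i+Z_j$ gives a binary factor with the same column space and more ones. In both cases identifiability fails.

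**Reduction to $p\to0$.** By passing to subsequences, we may assume that $p$ is bounded below or tends to zero. In the first case, Theorem 3.4 gives rigidity at time $K+1$, and so $\tau\le K+1$. From now on, $p\to0$.

**The size of $\tau$.** At time $N=\lceil cp^{-2}\log K\rceil$, the expected number of disjoint pairs of columns is $\binom K2(1-p^2)^N=K^{2-c+o(1)}$. Pairs without a common column are independent. For two pairs that share a column, the joint probability exceeds the product by the factor
$$\left(\frac{1-2p^2+p^3}{(1-p^2)^2}\right)^N=K^{o(1)},$$
and these make up an $O(1/K)$ fraction of all pairs of pairs. Markov's and Chebyshev's inequalities give $\tau=(2+o(1))p^{-2}\log K$ w.h.p.

**Sufficiency.** Put $N=\max\{K+1,\lceil p^{-2}\log K\rceil\}$, which is w.h.p. at most $\max\{K+1,\tau\}$. We show that w.h.p. every solution for the first $N$ rows lies in $\{0,1\}^K$. This suffices, because from time $\tau$ on, no binary vector of weight at least two is a solution.

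*Weight at most $1/(8p)$.* Let $S$ be a set of at most $1/(8p)$ columns, and let $j\in S$. A row restricts to $e_j$ on $S$ with probability at least $p/2$. Such a row exists for all pairs $(S,j)$, except with probability
$$K^{1+1/(8p)}e^{-Np/2}\le K^{1-3/(8p)}=o(1).$$
These rows force every solution supported on $S$ to be binary.

*Weight in $(1/(8p),c_1N]$.* Any $w$ of weight above $1/(8p)$ has $r=\lceil1/(16p)\rceil$ nonzero entries of the same sign. Condition on the other coordinates of a row, and order these $r$ entries randomly. The sums of the first zero, one and two of them are distinct, so at least one of the three makes the inner product fall outside $\{0,1\}$. Given their number, the ones of the row are placed uniformly among the $r$ coordinates. Therefore
$$\Pr(z_i\cdot w\notin\{0,1\})\ge\min_{l\le2}\Pr(\operatorname{Bin}(r,p)=l)\ge10^{-3}.$$
Lemma A.1 excludes these weights.

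*Weight above $c_1N$.* This case occurs only if $K>c_1N$, which implies $p\ge K^{-1/2}$. The two cited results bound the height by $H=\exp(\log^3K)$. Lemma A.6, with $\delta=p$ and $s=c_1N$, excludes these weights. ∎

### A.4 Analysis of SKEW

Constants in this section depend on $p$. For three independent rows of $Z$, put
$$\xi=\frac{2z-z'-z''}{\sqrt{6p(1-p)}}.$$
Its coordinates are independent and bounded, with mean zero, variance one and third moment $\kappa=(1-2p)/\sqrt{6p(1-p)}\ne0$. Hence, for every vector $a$,
$$\mathbb E[(a\cdot\xi)\,\xi\xi^\top]=\kappa\operatorname{diag}(a).\tag{2}$$
We call a probability *negligible* if it is $K^{-\omega(1)}$, and we set $\theta=\sqrt{K/n}\log K$.

**Lemma A.7.** *Let $F(\xi)$ be a symmetric matrix of dimension at most $K$. Suppose that its norm is always at most $K^5$, and that it exceeds $\beta\ge1$ with negligible probability. Then, except with negligible probability, the average of $n$ independent copies of $\xi\xi^\top\otimes F(\xi)$ is within $O(\beta\theta)$ of its mean in operator norm.*

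*Proof.* Replace $F$ by zero where its norm exceeds $\beta$. This changes the sample with negligible probability, and the mean by a negligible amount. The summands now have norm $O(K\beta)$. Their second moment has norm $O(K\beta^2)$, since $\|\xi\|^2=O(K)$ and $\mathbb E\xi\xi^\top=I$. The matrix Bernstein inequality (Tropp, 2012) gives the failure probability $2K^2e^{-\Omega(\log^2K)}$. ∎

Let $\Sigma$ be the second moment matrix of the vectors $\xi$ in batch $0$. The whitened vectors equal $O\Sigma^{-1/2}\xi$ for an orthogonal matrix $O$. The later steps commute with $O$, so we analyze them with $O=I$. Write $E_i=e_ie_i^\top$ and $\Pi=\sum_iE_i\otimes E_i$.

**Lemma A.8.** *Except with negligible probability, $\|\Sigma-I\|=o(1)$ and $\|\mathcal M-\kappa^2\Pi\|=o(1)$.*

*Proof.* Lemma A.7 with $F=1$ gives the first claim. Condition on such a batch $0$, and put $\Gamma=\Sigma^{-1}$. Then $\mathcal M=T\mathcal M_0T$, where $T=\Sigma^{-1/2}\otimes\Sigma^{-1/2}$ is within $o(1)$ of $I$, and
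$$\mathcal M_0=\frac1n\sum_{\xi\in\text{batch }1}\xi\xi^\top\otimes C(\xi),\qquad C(\xi)=\frac1n\sum_{\xi'\in\text{batch }2}(\xi^\top\Gamma\xi')\,\xi'\xi'^\top .$$

By Hoeffding's inequality, $\|\Gamma\xi\|_\infty\le\log K$ except with negligible probability. For each fixed $\xi$, the same holds for $|\xi^\top\Gamma\xi'|\le\sqrt K\log K$. By Lemma A.7 and (2),
$$\|C(\xi)\|=O(\log K+\theta\sqrt K\log K)=O(K^{1/4}),$$
except with negligible probability over $\xi$ and batch $2$. By Markov's inequality, outside a negligible set of batches $2$, the conditional failure probability over $\xi$ is negligible too.

Apply Lemma A.7 to batch $1$ with $F=C$. By (2), $\mathcal M_0$ is within $O(K^{1/4}\theta)=O(1/\log K)$ of
$$\frac\kappa n\sum_{\xi'\in\text{batch }2}\operatorname{diag}(\Gamma\xi')\otimes\xi'\xi'^\top .$$
A last application, with $\beta=\log K$ and the tensor factors exchanged, shows that this is within $o(1)$ of $\kappa^2\sum_{a,b}\Gamma_{ab}E_a\otimes E_b$. This diagonal matrix is within $\kappa^2\|\Gamma-I\|=o(1)$ of $\kappa^2\Pi$. ∎

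*Proof of Theorem 4.1.*

**Proposing directions.** Consider a round in which the conclusion of Lemma A.8 holds. The top eigenspace of $\mathcal M$ is then within $o(1)$ of the space of diagonal matrices. So it has an orthonormal basis $F_i=E_i+\Delta_i$ with $\|\Delta_i\|_F\le\varepsilon$, for a deterministic $\varepsilon=o(1)$. The distribution of the output of step 3 does not depend on the basis, so we use this one.

We have $\sum_iF_iF_i^\top\preceq2I+2\sum_i\Delta_i\Delta_i^\top$, and the last sum has trace at most $\varepsilon^2K$. Thus $I-P$ has rank at most $\varepsilon^2K$, and likewise $I-P'$.

Call $i$ *good* in a round if the conclusion of Lemma A.8 holds and
$$\|(I-P)e_i\|^2+\|(I-P')e_i\|^2\le\varepsilon .$$
By the rank bounds, w.h.p. all but $2\varepsilon K$ indices are good. By symmetry among the features, each index is good with probability $1-o(1)$. The rounds are independent, so w.h.p. every index is good in some round.

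For good $i$, we have $\|PF_iP'-E_i\|=o(1)$. The Gaussian series $\sum_{l\ne i}\gamma_lPF_lP'$ has variance parameter at most $4$, by the choice of $P$ and $P'$. Its norm therefore exceeds $4\sqrt{\log K}$ with probability at most $2/K$ (Tropp, 2012).

Independently, $\gamma_i\ge4\sqrt{\log K}/\eta$ with probability $K^{-8/\eta^2-o(1)}$. When both bounds hold, the full series divided by $\gamma_i$ is within $\eta+o(1)$ of $E_i$, so $v$ is within $O(\eta)$ of $\pm e_i$. With $\lceil K^{9/\eta^2}\rceil$ trials, w.h.p. this happens for all good indices in all rounds.

**Thresholding.** For such a $v$, the scores are proportional to $Z(e_i+u)$ with $\|u\|=O(\eta)$. The standard norm bound for bounded independent entries gives $\|Z-p\mathbf 1\mathbf 1^\top\|=O(\sqrt N)$ w.h.p. Hence
$$\|Z(e_i+u)-Z_i-p(\mathbf 1\cdot u)\mathbf 1\|=O(\eta\sqrt N).$$
Some sign and threshold therefore give a binary vector $b$ that differs from $Z_i$ on a set $S$ of $O(\eta^2N)$ rows.

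**Exact decoding.** Normalize $w$ so that $\mathbb E(z\cdot w)^2=1$. Then $\|w\|$ and $|\mathbf 1\cdot w|$ are $O(1)$. It follows that $\|Zw\|_2=O(\sqrt N)$ and $\mathbb E(z\cdot w)^4=O(1)$.

By the Paley–Zygmund inequality, $|z\cdot w|\ge1/2$ with probability bounded below. These events form a class of VC dimension $O(K)$, and $N/K\to\infty$. By uniform convergence, w.h.p. $\|Zw\|_1=\Omega(N)$ for all normalized $w$. So there is a constant $c=c(p)>0$ with $\|y\|_1\ge c\sqrt N\|y\|_2$ on the column space of $Z$.

Choose $\eta$ so that $|S|<c^2N/4$. Every nonzero $y$ in the column space then satisfies $\|y_S\|_1\le\sqrt{|S|}\,\|y\|_2<\|y\|_1/2$. Therefore
$$\|b-Z_i-y\|_1\ge\|b-Z_i\|_1-\|y_S\|_1+\|y_{S^c}\|_1>\|b-Z_i\|_1,$$
and step 4 returns $Z_i$. Thus every column is found. By Theorem 3.4, the column space contains no other nonzero binary vector, so nothing else is kept. ∎
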